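\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{dsfont}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\kb}[2]{\vert #1\rangle\langle #2\vert}
\newcommand{\proj}[1]{\kb{#1}{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dep}{\mathcal{E}_p}
\newcommand{\cc}{\mathrm{c}}

\begin{document}

\title{Amplifying log-singularities\\ and lower bounds on quantum and private capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum capacity of the qubit depolarizing channel equals the hashing rate when the error probability $p$ is small. Its private capacity is strictly larger, but a single use of the channel reveals an excess that is only exponentially small in $1/p$. We prove that the true excess is at least $2^{-O(\log^2(1/p))}$. This follows from a general amplification theorem. Suppose that a channel has two orthogonal pure inputs such that the second output has weight at least $w$ outside the support of the first, and the second environment state is at most $\Lambda$ times the first. The usual log-singularity argument then gives a quantum capacity of at least $(2\Lambda)^{-1/w}$. We improve this to $(2\Lambda/w)^{-O(\log(2/w))}$ with an explicit concatenated code, each level of which doubles $w$ while keeping $\Lambda$ below a fixed bound. Consequently, if the Choi matrix of a channel with input dimension at least two has smallest eigenvalue $\lambda>0$, then its complement has quantum capacity at least $2^{-O(\log^2(2/\lambda))}$. For such a channel at sufficiently low noise, the private capacity exceeds the quantum capacity by at least an amount of the same form. We do not prove matching upper bounds.
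\end{abstract}

\section{Introduction}
\label{sec:intro}

The {\em quantum capacity} $Q(\Phi)$ and the {\em private classical capacity} $P(\Phi)$ of a channel $\Phi$ are the best rates at which it can carry qubits and secret bits, respectively. Since a qubit can always carry a secret bit, $Q(\Phi)\le P(\Phi)$, with equality for a noiseless channel. This leads to the following question: {\em If a channel is only slightly noisy, by how much can its private capacity exceed its quantum capacity?} The standard test case is the qubit depolarizing channel
\begin{equation}
\dep(\rho)\coloneqq(1-p)\rho+\frac p3\,(X\rho X+Y\rho Y+Z\rho Z).
\end{equation}
Both of its capacities are at least the {\em hashing rate} $R_p\coloneqq1-h(p)-p\log3$, where $h$ is the binary entropy. Further notation is collected in Section~\ref{sec:prelims}.

Upper bounds can be obtained from approximate degradability, which was introduced by Sutter et al.~\cite{Sutter}. Jabbour and Datta~\cite{JD} refined it to $(\eps,\nu)$--degradability and thereby tightened the bounds on both capacities. In this approach, a capacity is bounded by its one-use expression, $Q^{(1)}$ or $P^{(1)}$, plus a correction coming from the continuity of entropy. For the depolarizing channel the correction has the following size.

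\begin{theo}[Leditzky, Leung and Smith~\cite{LLS}]\label{th:LLS}
As $p\to0$, the channel $\dep$ is $\eps$--degradable with $\eps=O(p^2)$, and both $Q(\dep)$ and $P(\dep)$ equal $R_p+O(p^2\log(1/p))$.
\end{theo}

For the quantum capacity, it was recently found that no correction is needed (see also~\cite{Exact}).

\begin{theo}[Bhalerao et al.~{\cite[Theorems 1 and 2]{BLL}}]\label{th:BLL}
(i) If $0\le p\le0.0444$, then $Q^{(1)}(\dep^{\otimes n})=nR_p$ for every $n$, so that $Q(\dep)=R_p$.
(ii) If a channel $\Phi$ with input dimension $d\ge2$ satisfies $Q^{(1)}(\Phi)\ge\log d-1/(12d^2)$, then $Q(\Phi)=Q^{(1)}(\Phi)$.
\end{theo}

The private capacity behaves differently. In the range of Theorem~\ref{th:BLL}(i), the difference $P(\dep)-Q(\dep)$ equals the quantum capacity of the complementary channel $\dep^\cc$, as we recall in Section~\ref{sec:depol}. Leung and Watrous~\cite{LW} showed that this capacity is positive for every $p>0$, with a lower bound that is exponentially small in $1/p$. Siddhu~\cite{Siddhu} and Singh and Datta~\cite{SD} developed the underlying mechanism, a {\em log-singularity} of the entropy, into a general test for positive capacity. We use the following quantitative version of it.

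\begin{defi}\label{def:seed}
Let $w\in(0,1]$ and $\Lambda\ge1$. Two orthonormal input vectors $\ket0,\ket1$ form a {\em $(w,\Lambda)$--seed} for a channel $\Phi$ if
\begin{equation}
\Tr\bigl(\Pi\,\Phi(\proj1)\bigr)\ge w\qquad\text{and}\qquad\Phi^\cc(\proj1)\le\Lambda\,\Phi^\cc(\proj0),
\end{equation}
where $\Pi$ is the projector onto the kernel of $\Phi(\proj0)$.
\end{defi}

\begin{lem}[Log-singularity bound, cf.~\cite{LW,Siddhu,SD}]\label{lem:old}
If $\Phi$ has a $(w,\Lambda)$--seed, then $Q^{(1)}(\Phi)\ge(2\Lambda)^{-1/w}$.
\end{lem}

For $\dep^\cc$, both $w$ and $1/\Lambda$ are of order $p$, so that Lemma~\ref{lem:old} gives the rate $p^{O(1/p)}$. Longer codes are known to help: by~\cite[Proposition 4]{BLL}, no fixed block length attains $P(\dep)$ as $p\to0$. However, we know of no earlier lower bound on $P(\dep)-Q(\dep)$ that is not exponentially small in a power of $1/p$. One might therefore expect the two capacities to agree up to an exponentially small term.

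In this paper, we show that they do not. We prove that the factor $1/w$ in the exponent of Lemma~\ref{lem:old} can be replaced by logarithmic factors, for every channel that has a seed (Theorem~\ref{th:main}). For the depolarizing channel with $0<p\le0.0444$, this gives
\begin{equation}\label{eq:intro}
P(\dep)-Q(\dep)\ge2^{-14\log^2(1536/p)}.
\end{equation}
The right-hand side is quasi-polynomial in $p$. In particular, for every fixed $c>0$ it exceeds $\exp(-p^{-c})$ once $p$ is small enough. Our constants are not optimized, and it is the scaling that matters. The bound~\eqref{eq:intro} does not meet the upper bound of Theorem~\ref{th:LLS}, so the exact order of the gap remains open.
\medskip

\noindent{\bf Layout of the paper with a summary of our contributions:} Section~\ref{sec:prelims} fixes notation. The amplification theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:cap} contains three applications: $(i)$ Theorem~\ref{th:full} bounds $Q(\Phi^\cc)$ from below for channels with a positive definite Choi matrix, and also $P(\Phi)-Q(\Phi)$ if the noise is low; $(ii)$ Theorem~\ref{th:depol} establishes~\eqref{eq:intro}; $(iii)$ Proposition~\ref{prop:short} shows that, for small $p$, blocks of up to $p^{-1/3}$ uses reveal only an exponentially small fraction of this gap. The last result limits how far bounds of the type given in~\cite{Sutter,JD} can ever be tightened (Remark~\ref{rem:limit}). Open problems are listed in Section~\ref{sec:open}.

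\section{Mathematical preliminaries}
\label{sec:prelims}

\noindent\textbf{States and entropies.} All Hilbert spaces are finite-dimensional, and logarithms are binary. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of an operator. For a vector $\psi\in\cH_B\otimes\cH_E$, not necessarily normalized, $\psi_B$ and $\psi_E$ are the marginals of $\proj\psi$. Identity factors are often omitted. If $F\le G$ are projectors on $B$, then $(F\psi)_E\le(G\psi)_E$. We also use the following standard fact, which is proved in Lemma~\ref{lem:douglas} of Appendix~\ref{sec:appA}:
\begin{equation}\label{eq:douglas}
\phi_E\le c\,\psi_E\quad\Longleftrightarrow\quad\phi=T\psi\ \text{ for some operator $T$ on $B$ with }\|T\|^2\le c.
\end{equation}

The von Neumann entropy is $S(\rho)\coloneqq-\Tr\rho\log\rho$. For positive semidefinite operators of any trace, let $D(X\|Y)\coloneqq\Tr X(\log X-\log Y)$. Operator monotonicity of the logarithm and joint convexity give
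\begin{align}
D(X\|Y)&\le(\Tr X)\log c&&\text{if }X\le cY,\label{eq:D1}\\
D(X_1+X_2\|Y)&\le D(X_1\|Y_1)+D(X_2\|Y_2)&&\text{if }Y\ge Y_1+Y_2.\label{eq:D2}
\end{align}
The Holevo quantity of an ensemble $\{p_i,\rho_i\}$ with average $\bar\rho$ is $\chi\coloneqq S(\bar\rho)-\sum_ip_iS(\rho_i)=\sum_ip_iD(\rho_i\|\bar\rho)$. It cannot increase under a measurement, and it is at most $\sum_ip_iD(\rho_i\|\omega)$ for every state $\omega$.
\medskip

\noindent\textbf{Channels and capacities.} Let $\Phi:A\to B$ be a channel with Stinespring isometry $V:A\to BE$ and complementary channel $\Phi^\cc:A\to E$. Its Choi matrix is $J(\Phi)\coloneqq\sum_{i,j}\Phi(\kb ij)\otimes\kb ij$. The coherent information is
\begin{equation}
I_c(\rho,\Phi)\coloneqq S(\Phi(\rho))-S(\Phi^\cc(\rho))=-I_c(\rho,\Phi^\cc).
\end{equation}
Neither this quantity nor Definition~\ref{def:seed} depends on the choice of $V$. Since $I_c$ vanishes on pure states, any decomposition of $\rho$ into pure states gives
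\begin{equation}\label{eq:chi}
I_c(\rho,\Phi)=\chi_B-\chi_E,
\end{equation}
where $\chi_B$ and $\chi_E$ are the Holevo quantities of the two output ensembles. Define
\begin{equation}\label{eq:P1}
Q^{(1)}(\Phi)\coloneqq\max_\rho I_c(\rho,\Phi),\qquad
P^{(1)}(\Phi)\coloneqq\max_{\{p_i,\rho_i\}}\Bigl[I_c(\bar\rho,\Phi)-\sum_ip_iI_c(\rho_i,\Phi)\Bigr].
\end{equation}
The coding theorems~\cite{Lloyd,Shor,Devetak,CWY} state that $Q(\Phi)=\sup_n\frac1nQ^{(1)}(\Phi^{\otimes n})$ and $P(\Phi)=\sup_n\frac1nP^{(1)}(\Phi^{\otimes n})$.

\section{Main result on the amplification of log-singularities}
\label{sec:main}

For $w\in(0,1]$ and $\Lambda\ge1$, define
\begin{equation}\label{eq:r}
r(w,\Lambda)\coloneqq2^{-7\,\log(2^{10}/w)\,\log(2^{10}\Lambda/w)}.
\end{equation}

\begin{theo}\label{th:main}
If a channel $\Phi$ has a $(w,\Lambda)$--seed, then
\begin{equation}
Q(\Phi)\ge r(w,\Lambda).
\end{equation}
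More precisely, there exist an integer $n$ and a rank-two state $\rho$ of $n$ qubits, both depending only on $w$ and $\Lambda$, such that
\begin{equation}\label{eq:main}
I_c(\rho,\Phi_1\otimes\cdots\otimes\Phi_n)\ge n\,r(w,\Lambda)
\end{equation}
whenever the computational basis is a $(w,\Lambda)$--seed for each of the qubit-input channels $\Phi_1,\dots,\Phi_n$.
\end{theo}

\noindent The first statement follows from the second by restricting $\Phi$ to the span of its seed. The second is proved in Section~\ref{sec:proofs}.

\begin{rem}
No symmetry or dimension bound is assumed. The fact that one state works for all sequences of channels in~\eqref{eq:main} will let us treat the private capacity of channels that are not covariant.
\end{rem}

\section{Proof of the amplification theorem}
\label{sec:proofs}

Fix $w$ and $\Lambda$, and set
\begin{equation}\label{eq:param}
K\coloneqq\lceil\Lambda/w\rceil,\qquad M_0\coloneqq2^9K,\qquad\Lambda_*\coloneqq2^{15}K^2,\qquad M\coloneqq2^{57}K^7,\qquad a\coloneqq(16M_0\Lambda)^{-1/2}.
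\end{equation}
We work with the images of input vectors under the Stinespring isometries. The property that we carry through the recursion is a relaxed form of Definition~\ref{def:seed}.

\begin{defi}\label{def:pair}
Orthonormal vectors $\psi,\phi\in\cH_B\otimes\cH_E$ form a {\em pair of weight $u$} if there are projectors $F\le G$ on $B$ such that
\begin{equation}\label{eq:pair}
F\psi=0,\qquad\|F\phi\|^2\ge u,\qquad\|G\phi\|^2\ge\tfrac{31}{32},\qquad(G\phi)_E\le\Lambda_*\psi_E.
\end{equation}
\end{defi}

\noindent We call the image of a $(w,\Lambda)$--seed a {\em seed pair}. Since $\Lambda\le\Lambda_*$, it is a pair of weight $w$, with $F=\Pi$ and $G=\one$.
\medskip

\noindent\textbf{Intuitive idea behind the proof:} If $\phi$ is sent with a small probability $t$, and $\psi$ otherwise, the receiver gains about $ut\log(1/t)$ bits, while the environment gains about $t\log\Lambda_*$ bits at most. We therefore want $u$ to be a constant. A tensor product of $m$ pairs multiplies a small weight by about $m$, but it raises $\Lambda_*$ to the power $m$, which cancels the benefit. Our main observation is that the second effect can be undone while most of the first is kept. We entangle the code weakly with an auxiliary block, on which the receiver can convert the new $\psi$ into most of the new $\phi$. By~\eqref{eq:douglas}, the environment's bound then depends on the auxiliary block alone. Each such reset multiplies the length by a polynomial in $K$, and at most $\log(1/w)$ resets are needed.

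\subsection{Spreading an excitation over many blocks}

The next lemma places one excitation in a uniform superposition of many positions. The averaging idea is the one behind the convex-split lemma of Anshu, Devabathini and Jain~\cite{ADJ}. Here we need exact operator identities, because kernels are not stable under approximation.

\begin{lem}\label{lem:spread}
For $i=1,\dots,m$, let $\psi_i,\phi_i$ be orthonormal vectors of a system $B_iE_i$, and let $F_i$ be a projector on $B_i$ with
\begin{equation}\label{eq:hyp}
F_i\psi_i=0,\qquad\|F_i\phi_i\|^2\ge v>0,\qquad(F_i\phi_i)_{E_i}\le c\,(\psi_i)_{E_i}.
\end{equation}
Write $B=B_1\cdots B_m$, define the orthonormal vectors
\begin{equation}\label{eq:W}
\Omega\coloneqq\psi_1\otimes\cdots\otimes\psi_m,\qquad
W\coloneqq\frac1{\sqrt m}\sum_{i=1}^m\psi_1\otimes\cdots\otimes\phi_i\otimes\cdots\otimes\psi_m,
\end{equation}
and let $\Sigma$ be the projector onto the support of $\Omega_B$. Then there are projectors $\Xi_y\le\Sigma$, decreasing in $y\in(0,v)$, and operators $L_y$ on $B$ such that:
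\begin{enumerate}
\item[(a)] $L_y\Omega=0$, $\ L_yW=\Xi_y\Omega$, $\ L_y\Xi_y=0$ and $\|L_y\|^2\le1/y$;
\item[(b)] $\|\Xi_y\Omega\|^2\ge1-c/[(1-y/v)^2mv]$;
\item[(c)] if $y'\ge y+c/m$, then $\Xi_{y'}T(\Sigma-\Xi_y)=0$ for every operator $T$ acting on a single $B_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Sigma_i$ project onto the support of $(\psi_i)_{B_i}$, so that $\Sigma=\bigotimes_i\Sigma_i$ and $F_i\Sigma_i=0$. By Lemma~\ref{lem:douglas}, we can write $F_i\phi_i=C_i\psi_i$ with $\|C_i\|^2\le c$ and $C_i=F_iC_i\Sigma_i$. Put $N_i\coloneqq C_i^\dagger C_i$. Then
\begin{equation}\label{eq:Ci}
C_i^\dagger\Sigma_i=0,\qquad C_i^\dagger\phi_i=C_i^\dagger F_i\phi_i=N_i\psi_i.
\end{equation}
Define
\begin{equation}
C\coloneqq\frac1{\sqrt m}\sum_iC_i\otimes\bigotimes_{j\ne i}\Sigma_j,\qquad
N\coloneqq\frac1m\sum_iN_i\otimes\bigotimes_{j\ne i}\Sigma_j.
\end{equation}
The first identity in~\eqref{eq:Ci} makes all cross terms in $C^\dagger W$ and $C^\dagger C$ vanish. Hence
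\begin{equation}\label{eq:CN}
C^\dagger\Sigma=0,\qquad C^\dagger W=N\Omega,\qquad C^\dagger C=N.
\end{equation}
Let $\Xi_y$ be the spectral projector of $N$ for the interval $[y,\infty)$, and put $L_y\coloneqq\Xi_yN^{-1}C^\dagger$, with the inverse taken on the support. Then $L_yL_y^\dagger=\Xi_yN^{-1}$, and (a) follows from~\eqref{eq:CN}.

Measuring the commuting observables $N_i$ in the product state $\Omega$ produces independent random variables in $[0,c]$, with means $\|F_i\phi_i\|^2\ge v$. Their average has mean $\mu\ge v$ and variance at most $c\mu/m$. Since $y\le(y/v)\mu$, Chebyshev's inequality gives (b).

For (c), choose an eigenbasis of each $N_j$ within the range of $\Sigma_j$. The products of these vectors form an eigenbasis of $N$ on the range of $\Sigma$. An operator on $B_i$ has a nonzero matrix element between two such products only if they agree at every $j\ne i$. In that case their eigenvalues differ by at most $c/m$.
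\end{proof}

We first use this lemma to build the auxiliary block.

\begin{lem}\label{lem:aux}
Let $\xi_0=\Omega$ and $\xi_1=W$ be the vectors~\eqref{eq:W} formed from $M_0$ seed pairs. There are projectors $\Theta\le G$ and operators $T_\downarrow,T_\uparrow$ on the receiver's system such that $\|\Theta\xi_0\|^2\ge31/32$ and
\begin{align}
T_\downarrow\xi_0&=0,&T_\downarrow\xi_1&=G\xi_0,&\|T_\downarrow\|^2&\le2/w,\label{eq:down}\\
T_\uparrow\xi_0&=\Theta\xi_1,&T_\uparrow G&=T_\uparrow,&\|T_\uparrow\|^2&\le M_0\Lambda.\label{eq:up}
\end{align}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:spread} with $m=M_0$, $v=w$ and $c=\Lambda$. Set $G\coloneqq\Xi_{w/2}$, $\Theta\coloneqq\Xi_{3w/4}$ and $T_\downarrow\coloneqq L_{w/2}$. Part (a) gives~\eqref{eq:down}, and part (b) gives $\|\Theta\xi_0\|^2\ge1-16\Lambda/(M_0w)\ge31/32$.

By Definition~\ref{def:seed} and~\eqref{eq:douglas}, each seed pair satisfies $\phi_i=T_i\psi_i$ for an operator $T_i$ on $B_i$ with $\|T_i\|^2\le\Lambda$. Put $T_\uparrow\coloneqq M_0^{-1/2}\,\Theta\,(\sum_iT_i)\,\Sigma$. The first and last claims in~\eqref{eq:up} are immediate. The middle one follows from part (c), because $\Lambda/M_0\le w/4$.
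\end{proof}

\subsection{Doubling the weight}

\begin{lem}\label{lem:double}
Let $w\le u\le1/16$. Given $6M$ pairs of weight $u$ and $M_0$ seed pairs, all on separate systems, the vectors defined in~\eqref{eq:new} below form a pair of weight $2u$.
\end{lem}

\begin{proof}
\textbf{Step A (tensor products):} Divide the $6M$ pairs into $2M$ triples. For a triple $(\psi_i,\phi_i)$, $i=1,2,3$, with projectors $F_i\le G_i$, put
\begin{equation}\label{eq:triple}
\tilde\psi\coloneqq\bigotimes_{i=1}^3\psi_i,\qquad\tilde\phi\coloneqq\bigotimes_{i=1}^3\phi_i,\qquad
\tilde F\coloneqq\bigotimes_{i=1}^3G_i-\bigotimes_{i=1}^3(G_i-F_i).
\end{equation}
The operator $\tilde F$ is a projector, and $\tilde F\tilde\psi=0$. Since $\tilde F\le\bigotimes_iG_i$, we have $(\tilde F\tilde\phi)_E\le\Lambda_*^3\tilde\psi_E$. With $f_i\coloneqq\|F_i\phi_i\|^2$ and $g_i\coloneqq\|G_i\phi_i\|^2$,
\begin{equation}
\|\tilde F\tilde\phi\|^2=g_1g_2g_3\Bigl[1-\prod_i(1-f_i/g_i)\Bigr]\ge\Bigl(\frac{31}{32}\Bigr)^3\,3u(1-u)\ge\frac{5u}2.
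\end{equation}
Thus every triple satisfies~\eqref{eq:hyp} with $v=5u/2$ and $c=\Lambda_*^3$.
\medskip

\noindent\textbf{Step B (spreading):} Divide the triples into two groups of $M$, and apply Lemma~\ref{lem:spread} to each group with $y=15v/16$. Denote the resulting vectors and operators by $\Omega_k,W_k,\Xi_k,L_k$, where $k=1,2$ now labels the group. Since $u\ge w\ge1/K$, part (b) and~\eqref{eq:param} give
\begin{equation}\label{eq:Xi}
1-\|\Xi_k\Omega_k\|^2\le\frac{2^8\Lambda_*^3}{Mv}\le\frac25\cdot\frac{2^{53}K^7}{2^{57}K^7}<\frac1{32}.
\end{equation}
Apply Lemma~\ref{lem:aux} to the $M_0$ seed pairs, and define
\begin{equation}\label{eq:new}
\psi'\coloneqq\frac{W_1\otimes\Omega_2\otimes\xi_0+a\,\Omega_1\otimes W_2\otimes\xi_1}{\sqrt{1+a^2}},\qquad
\phi'\coloneqq\Omega_1\otimes W_2\otimes\xi_0.
\end{equation}
These two vectors are orthonormal.
\medskip

\noindent\textbf{Step C (the environment's bound is reset):} Let $G'\coloneqq\one\otimes\one\otimes G$, with $G$ from Lemma~\ref{lem:aux}. Then $\|G'\phi'\|^2=\|G\xi_0\|^2\ge31/32$. By~\eqref{eq:down},
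\begin{equation}
G'\phi'=\sqrt{1+a^{-2}}\;(\one\otimes\one\otimes T_\downarrow)\,\psi'.
\end{equation}
The operator on the right acts on the receiver's system. Its squared norm is at most
\begin{equation}
(1+16M_0\Lambda)\,\frac2w\le34M_0K\le\Lambda_*.
\end{equation}
Hence $(G'\phi')_E\le\Lambda_*\psi'_E$ by~\eqref{eq:douglas}.
\medskip

\noindent\textbf{Step D (the weight survives):} Consider the following operator on the receiver's system:
\begin{equation}
X\coloneqq\Xi_1\otimes L_2\otimes\Theta-a\,L_1\otimes\Xi_2\otimes T_\uparrow.
\end{equation}
Write $\zeta\coloneqq\Xi_1\Omega_1\otimes\Xi_2\Omega_2$. Lemma~\ref{lem:spread}(a) and~\eqref{eq:up} give
\begin{equation}
X(W_1\otimes\Omega_2\otimes\xi_0)=-a\,\zeta\otimes\Theta\xi_1,\qquad
X(\Omega_1\otimes W_2\otimes\xi_j)=\zeta\otimes\Theta\xi_j\quad(j=0,1).
\end{equation}
Therefore $X\psi'=0$ exactly. Moreover, $\|X\phi'\|^2=\|\zeta\|^2\|\Theta\xi_0\|^2\ge(31/32)^3$ by~\eqref{eq:Xi} and Lemma~\ref{lem:aux}. The cross terms in $XX^\dagger$ vanish because $L_1\Xi_1=0$, so that
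\begin{equation}
\|X\|^2\le\frac{1+a^2\|T_\uparrow\|^2}{y}\le\frac{17}{16y}=\frac{17}{15v}.
\end{equation}

Let $F'$ be the projector onto the orthogonal complement of the kernel of $X$. Then $X=XF'$ and $F'=X^+X$, where $X^+$ is the pseudoinverse. In particular, $F'\psi'=0$. Since $\Theta G=\Theta$ and $T_\uparrow G=T_\uparrow$, we have $X=XG'$, which implies $F'\le G'$. Finally,
\begin{equation}
\|F'\phi'\|^2\ge\frac{\|X\phi'\|^2}{\|X\|^2}\ge\Bigl(\frac{31}{32}\Bigr)^3\cdot\frac{15}{17}\cdot\frac{5u}2\ge2u.
\end{equation}
Together with Step~C, this verifies all the conditions in~\eqref{eq:pair}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\ell\ge0$ be the least integer with $2^\ell w\ge1/16$. Then $\ell\le\log(1/w)$. Starting from seed pairs and applying Lemma~\ref{lem:double} at $\ell$ successive levels, we obtain a pair $(\psi,\phi)$ of weight $1/16$. A pair at level $j$ occupies $n_j$ channel uses, where $n_0=1$ and $n_{j+1}=6Mn_j+M_0\le8Mn_j$. The final length is therefore $n\coloneqq n_\ell\le(8M)^\ell$.

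The formulas~\eqref{eq:W}, \eqref{eq:triple} and~\eqref{eq:new} for the vectors involve only tensor products and linear combinations, with coefficients determined by $w$ and $\Lambda$. Applying the same formulas to the inputs $\ket0,\ket1$ gives orthonormal $n$-qubit vectors $\ket{\bar0},\ket{\bar1}$. These do not depend on the channels, and their images are $\psi$ and $\phi$. Set
\begin{equation}
\rho\coloneqq(1-t)\proj{\bar0}+t\proj{\bar1},\qquad t\coloneqq(8\Lambda_*)^{-32}.
\end{equation}
We bound the two terms in~\eqref{eq:chi}, using the projectors $F\le G$ of the pair $(\psi,\phi)$.

Let $f\coloneqq\|F\phi\|^2\ge1/16$. The measurement $\{F,\one-F\}$ gives
\begin{equation}\label{eq:chiB}
\chi_B\ge h(tf)-t\,h(f)\ge tf\log(1/t).
\end{equation}
The second inequality holds because $x\mapsto-(1-x)\log(1-x)$ is concave and vanishes at $0$.

For the environment, write $\phi_E=\gamma+\beta$, where $\gamma\coloneqq(G\phi)_E\le\Lambda_*\psi_E$ and $\beta\coloneqq((\one-G)\phi)_E$ has trace at most $1/32$. The average state $\rho_E=(1-t)\psi_E+t\phi_E$ dominates $(1-t)\psi_E+t\beta$. By~\eqref{eq:D1} and~\eqref{eq:D2}, we have $D(\psi_E\|\rho_E)\le-\log(1-t)$ and
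\begin{equation}
D(\phi_E\|\rho_E)\le D(\gamma\|(1-t)\psi_E)+D(\beta\|t\beta)\le\log\frac{\Lambda_*}{1-t}+\frac1{32}\log\frac1t.
\end{equation}
Since $-\log(1-t)\le2t$ for $t\le1/2$, it follows that $\chi_E\le t\log(4\Lambda_*)+(t/32)\log(1/t)$. Combining this with~\eqref{eq:chiB}, we obtain
\begin{equation}
I_c(\rho,\Phi_1\otimes\cdots\otimes\Phi_n)\ge t\Bigl[\frac1{32}\log\frac1t-\log(4\Lambda_*)\Bigr]=t.
\end{equation}

It remains to compare $t/n$ with~\eqref{eq:r}. We have $8M=2^{60}K^7\le(2^{10}\Lambda/w)^7$ and $1/t=2^{576}K^{64}\le(8M)^{10}$. As $\ell+10\le\log(2^{10}/w)$, this gives $t/n\ge(8M)^{-(\ell+10)}\ge r(w,\Lambda)$, which ends the proof.

\begin{rem}
For a seed pair, \eqref{eq:chiB} holds with $f\ge w$, and $\chi_E\le tD(\phi_E\|\psi_E)\le t\log\Lambda$. The choice $t=(2\Lambda)^{-1/w}$ then recovers Lemma~\ref{lem:old}.
\end{rem}

\section{Lower bounds on quantum and private classical capacities}
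\label{sec:cap}

\subsection{Channels with a positive definite Choi matrix}

Channels with a positive definite Choi matrix form a dense open subset of all channels between two given systems. The complement of each of them has a seed in every basis.

\begin{lem}\label{lem:choi}
If $J(\Phi)\ge\lambda\one$ with $\lambda>0$, then any two orthonormal input vectors form a $(\lambda,1/\lambda)$--seed for $\Phi^\cc$.
\end{lem}

\begin{proof}
Call the vectors $\ket0$ and $\ket1$. The map $\Phi'(X)\coloneqq\Phi(X)-\lambda\Tr(X)\one_B$ is completely positive. Hence $\Phi(\proj1)\le\one_B\le\lambda^{-1}\Phi(\proj0)$, which is the second condition of Definition~\ref{def:seed} for $\Phi^\cc$.

Let $V':A\to BE'$ be a Stinespring operator of $\Phi'$. A Stinespring isometry of $\Phi$, with environment $\cH_{E'}\oplus(\cH_A\otimes\cH_B)$, is
\begin{equation}
V\ket x=V'\ket x\;\oplus\;\sqrt\lambda\sum_b\ket b_B\otimes\ket{x,b}.
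\end{equation}
The projector $\proj1\otimes\one$ on the second summand of the environment annihilates $V\ket0$. Its expectation in $V\ket1$ is $\lambda\dim\cH_B\ge\lambda$. This gives the first condition.
\end{proof}

Define
\begin{equation}
s(\lambda)\coloneqq2^{-14\log^2(2^{10}/\lambda)},
\end{equation}
and note that $s(\lambda)\le r(\lambda,1/\lambda)$.

\begin{theo}\label{th:full}
Let $\Phi$ have input dimension $d\ge2$, and suppose that $J(\Phi)\ge\lambda\one$ with $\lambda>0$. Then:
\begin{enumerate}
\item[(i)] $Q(\Phi^\cc)\ge s(\lambda)$;
\item[(ii)] if a state $\tau$ satisfies $\tau\ge\kappa\one/d$ with $\kappa\in[0,1]$, then $P(\Phi)\ge I_c(\tau,\Phi)+\kappa\,s(\lambda)$;
\item[(iii)] if $Q^{(1)}(\Phi)\ge\log d-1/(12d^2)$, then $P(\Phi)\ge Q(\Phi)+s(\lambda)/2$.
\end{enumerate}
\end{theo}

\begin{proof}
Part (i) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:choi}.

For (ii), take $n$ and $\rho$ from Theorem~\ref{th:main} with $(w,\Lambda)=(\lambda,1/\lambda)$, and embed each qubit in $\cH_A$. Let $U=U_1\otimes\cdots\otimes U_n$ be any product of unitaries on $\cH_A$. By Lemma~\ref{lem:choi}, we may apply~\eqref{eq:main} to the channels $X\mapsto\Phi^\cc(U_iXU_i^\dagger)$. This gives
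\begin{equation}\label{eq:neg}
I_c(U\rho U^\dagger,\Phi^{\otimes n})\le-n\,s(\lambda).
\end{equation}
If the $U_i$ are independent, uniformly random Heisenberg--Weyl operators, then $U\rho U^\dagger$ averages to $(\one/d)^{\otimes n}$.

Write $\tau=\kappa\one/d+(1-\kappa)\tau'$ for a state $\tau'$, and define an ensemble on $m$ channel uses as follows. Mark each use independently with probability $\kappa$. At each unmarked use, send a random eigenvector of $\tau'$, drawn according to the eigenvalues. Divide the marked uses into groups of $n$, and send an independent sample of $U\rho U^\dagger$ through each group. At the marked uses left over, which are fewer than $n$, send uniformly random basis vectors.

The average of this ensemble is $\tau^{\otimes m}$. Coherent information is additive on product states and vanishes on pure states. The expected number of uses lying in complete groups is at least $\kappa m-n$. Therefore~\eqref{eq:P1} and~\eqref{eq:neg} give
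\begin{equation}
P^{(1)}(\Phi^{\otimes m})\ge m\,I_c(\tau,\Phi)+(\kappa m-n)\,s(\lambda).
\end{equation}
Dividing by $m$ and letting $m\to\infty$ proves (ii).

For (iii), let $\tau$ maximize $I_c(\cdot,\Phi)$. By Theorem~\ref{th:BLL}(ii), $I_c(\tau,\Phi)=Q(\Phi)$. Since $I_c(\tau,\Phi)\le S(\tau)$, we have $D(\tau\|\one/d)\le1/(12d^2)$. Pinsker's inequality then bounds the trace norm of $\tau-\one/d$ by $\sqrt{(\ln2)/6}\,/d<1/(2d)$. Hence $\tau\ge\one/(2d)$, and (ii) applies with $\kappa=1/2$.
\end{proof}

\begin{rem}
The ensemble in (ii) is a form of noisy preprocessing, a technique known to raise secret-key rates in quantum cryptography~\cite{KGR,SRS}. Here the sender's added noise is a rare logical flip $\ket{\bar0}\mapsto\ket{\bar1}$ of the code of Section~\ref{sec:proofs}.
\end{rem}

\subsection{An application: the private capacity of the qubit depolarizing channel}
\label{sec:depol}

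\begin{theo}\label{th:depol}
For $0<p\le3/4$,
\begin{equation}\label{eq:depol}
P(\dep)-R_p\;\ge\;Q(\dep^\cc)\;\ge\;2^{-14\log^2(1536/p)}.
\end{equation}
For $0<p\le0.0444$, the first inequality is an equality, and its left-hand side equals $P(\dep)-Q(\dep)$.
\end{theo}

\begin{proof}
For $p\le3/4$, the smallest eigenvalue of $J(\dep)$ is $2p/3$. The second inequality is thus Theorem~\ref{th:full}(i).

The rest is a standard argument. Conjugating any $n$-qubit state by a uniformly random Pauli string gives an ensemble whose average is maximally mixed, and so has coherent information $nR_p$. By covariance, all members of this ensemble have the same coherent information. Hence~\eqref{eq:P1} gives the lower bound in
\begin{equation}\label{eq:sandwich}
nR_p+Q^{(1)}\bigl((\dep^\cc)^{\otimes n}\bigr)\le P^{(1)}(\dep^{\otimes n})\le Q^{(1)}(\dep^{\otimes n})+Q^{(1)}\bigl((\dep^\cc)^{\otimes n}\bigr).
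\end{equation}
The upper bound follows by bounding the two terms in~\eqref{eq:P1} separately, as in~\cite{HL}. Dividing by $n$, letting $n\to\infty$ and using Theorem~\ref{th:BLL}(i) proves the remaining claims.
\end{proof}

Short blocks cannot come close to the gain in~\eqref{eq:depol}. The following bound is proved in Appendix~\ref{sec:appB}.

\begin{prop}\label{prop:short}
There is a constant $p_0>0$ such that, for $0<p\le p_0$ and every integer $1\le n\le p^{-1/3}$,
\begin{equation}\label{eq:short}
P^{(1)}(\dep^{\otimes n})-nR_p=Q^{(1)}\bigl((\dep^\cc)^{\otimes n}\bigr)\le p^{1/(24np)}.
\end{equation}
\end{prop}

\noindent Together with Theorem~\ref{th:depol}, this extends~\cite[Proposition 4]{BLL} from fixed block lengths to lengths up to $p^{-1/3}$. For $n=1$, it shows that regularization increases the coherent information of $\dep^\cc$ by a factor of at least $(1/p)^{c/p}$ as $p\to0$, for some constant $c>0$.

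\begin{rem}\label{rem:limit}
Following~\cite{JD}, a channel $\Phi$ is $(\eps,\nu)$--degradable if some post-processing of $\Phi$ is within $\eps$ of $\Phi^\cc$ in diamond norm and within $\nu$ in completely bounded norm. Suppose that a bound
\begin{equation}
P(\Phi)\le P^{(1)}(\Phi)+f(\eps,\nu)
\end{equation}
holds for all $(\eps,\nu)$--degradable qubit channels. By Theorem~\ref{th:LLS} and the equivalence of norms in fixed dimension, $\dep$ is $(p,p)$--degradable for small $p$. Theorem~\ref{th:depol} and Proposition~\ref{prop:short} then force
\begin{equation}
f(\eps,\eps)\ge\tfrac12\,2^{-14\log^2(1536/\eps)}
\end{equation}
for all small $\eps>0$. No refinement of the continuity estimates can therefore make this correction exponentially small in a power of $1/\eps$, even for qubit channels near the identity.
\end{rem}

\section{Open Problems}
\label{sec:open}

As $p\to0$, Theorems~\ref{th:LLS} and~\ref{th:depol} give
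\begin{equation}
2^{-O(\log^2(1/p))}\le P(\dep)-Q(\dep)\le O\bigl(p^2\log(1/p)\bigr).
\end{equation}
We have not been able to decide whether the gap is bounded below by a power of $p$. In our construction, one logarithm counts the levels and the other is the cost of a level. A polynomial lower bound would follow if a single level could multiply the weight by $p^{-c}$, for a fixed $c>0$, at a cost polynomial in $1/p$.

The codes of Section~\ref{sec:proofs} have quasi-polynomial length, while Proposition~\ref{prop:short} only excludes lengths up to $p^{-1/3}$. It would be interesting to know how long a block must be before its private information reveals a quasi-polynomial gain.

Finally, Theorem~\ref{th:main} uses an exact kernel in the receiver's output. One may ask whether a similar amplification is possible for channels whose outputs all have full rank, such as the depolarizing channel near its zero-capacity threshold.

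\appendices

\section{Supplemental lemma}
\label{sec:appA}

The following is a form of Douglas' factorization lemma~\cite{Douglas}.

\begin{lem}\label{lem:douglas}
The equivalence~\eqref{eq:douglas} holds for all $\psi,\phi\in\cH_B\otimes\cH_E$. Moreover, $T$ can be chosen to vanish on the kernel of $\psi_B$, and to satisfy $FT=T$ for every projector $F$ on $B$ with $F\phi=\phi$.
\end{lem}

\begin{proof}
Let $X$ and $Y$ be the coefficient matrices of $\psi$ and $\phi$, with rows indexed by $B$ and columns by $E$. Then $\psi_B=XX^\dagger$, the condition $\phi_E\le c\psi_E$ reads $Y^\dagger Y\le cX^\dagger X$, and the condition $\phi=T\psi$ reads $Y=TX$. If $Y=TX$ with $\|T\|^2\le c$, the inequality is immediate. Conversely, if the inequality holds, then $Xz\mapsto Yz$ is a well-defined linear map on the range of $X$, with squared norm at most $c$. Extending it by zero on the orthogonal complement gives $T$. Its range is that of $Y$, which proves the last claim.
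\end{proof}

\section{Proof of Proposition~\ref{prop:short}}
\label{sec:appB}

Throughout, $p$ is smaller than a suitable absolute constant. The equality in~\eqref{eq:short} follows from~\eqref{eq:sandwich} and Theorem~\ref{th:BLL}(i).

Let $V$ be the isometry of $\dep^{\otimes n}$ that records the Pauli error in an environment of dimension $4^n$. The probability of a nontrivial error is $\delta\coloneqq1-(1-p)^n\le np\le p^{2/3}$. Consider an input $\rho$ whose outputs satisfy $S(\rho_E)>S(\rho_B)$. Write its spectral decomposition as
\begin{equation}
\rho=(1-t)\proj{e_0}+t\sum_{j\ge1}q_j\proj{e_j},
\end{equation}
where $1-t$ is the largest eigenvalue and $t>0$. Since the channel is unital,
\begin{equation}
t\le-\log(1-t)\le S(\rho)\le S(\rho_B)<S(\rho_E)\le n\,[h(p)+p\log3]\le\sqrt p.
\end{equation}
Put $\psi\coloneqq V\ket{e_0}$ and $\phi_j\coloneqq V\ket{e_j}$. We apply~\eqref{eq:chi} to the spectral ensemble.

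Let the receiver test whether the output is orthogonal to $e_0$. The test accepts with probability at least $1-\delta$ on each input $e_j$, $j\ge1$, and with probability at most $\delta+t\le2\sqrt p$ on $\rho$. Data processing for $D((\phi_j)_B\|\rho_B)$ gives
\begin{equation}\label{eq:shortB}
\chi_B\ge t\Bigl[(1-\delta)\log\frac1{2\sqrt p}-1\Bigr]\ge t\Bigl[7+\frac13\log\frac1p\Bigr].
\end{equation}

For the environment, let $O_j\coloneqq\kb{e_j}{e_0}$ act on $B$, and put $z_j\coloneqq\phi_j-O_j\psi$. The error-free components cancel, so that $\|z_j\|^2\le4\delta$. Also $(O_j\psi)_E\le\psi_E$ by~\eqref{eq:douglas}. With $\pi\coloneqq\one/4^n$, define
\begin{equation}
\omega\coloneqq(1-t)\psi_E+t\pi,\qquad Z_j\coloneqq2\psi_E+2(z_j)_E+t\pi.
\end{equation}
Then $Z_j\ge(\phi_j)_E$ and $Z_j\ge\omega$. In particular, $\log Z_j-\log\omega\ge0$, and operator monotonicity of the logarithm gives
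\begin{equation}
D((\phi_j)_E\|\omega)\le\Tr\bigl[(\phi_j)_E(\log Z_j-\log\omega)\bigr]\le D(Z_j\|\omega).
\end{equation}
The operator $2(z_j)_E+t\pi$ has trace at most $8\delta+t\le1$, so it is at most $\one$. By~\eqref{eq:D1} and~\eqref{eq:D2},
\begin{equation}
D(Z_j\|\omega)\le2\log\frac2{1-t}+(8\delta+t)\Bigl(2n+\log\frac1t\Bigr)\le5+8np\log\frac1t.
\end{equation}
The last step uses that $n\delta\le p^{1/3}$, $nt\le p^{1/6}$ and $t\log(1/t)$ all tend to zero with $p$. Since $D(\psi_E\|\omega)\le-\log(1-t)\le2t$, we conclude that
\begin{equation}\label{eq:shortE}
\chi_E\le t\Bigl[7+8np\log\frac1t\Bigr].
\end{equation}

Subtracting~\eqref{eq:shortB} from~\eqref{eq:shortE}, and writing $t_0\coloneqq p^{1/(24np)}$, we find
\begin{equation}
S(\rho_E)-S(\rho_B)\le8np\;t\log(t_0/t)\le t_0,
\end{equation}
because $8np\le1$ and $t\log(t_0/t)\le t_0$ for all $t>0$. This proves~\eqref{eq:short}.

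\end{document}
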